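\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\def\bR{{\mathbb R}}\def\bZ{{\mathbb Z}}\def\bP{{\mathbb P}}\def\bE{{\mathbb E}}
\def\cF{{\mathscr F}}
\def\<{\langle}\def\>{\rangle}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{The minimal liquidation horizon in target zone models\\
and finite time extinction of catalytic superprocesses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An investor has to close a position by a deadline $T$. The price is a one-dimensional, possibly reflected, diffusion with continuous positive volatility. Trading takes place along its local times, mixed according to a liquidity measure $\mu$, and the cost is the $p$-th power of the trading speed. For every Radon measure $\mu$ and every $p>1$ we give an exact deterministic formula for the critical horizon $T_*\in[0,\infty]$: liquidation at finite expected cost is possible if $T>T_*$ and impossible if $T<T_*$. The case $T=T_*$ is not decided. For $p\ge2$, the same formula gives the earliest time at which the superprocess with catalyst $\mu$, started from a point, can die out. For driftless motion with bounded volatility on a closed interval, such as the real line, we obtain necessary and sufficient conditions for almost sure extinction in finite time from compactly supported initial states. This answers, for time-independent catalysts in dimension one, a question of Dawson, Fleischmann and Mueller. The critical horizon can be positive and finite, and it can jump to infinity at any prescribed value of $p$.
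\end{abstract}

\section{Introduction}

In the target zone models that go back to Krugman~\cite{Krugman}, a central bank confines an exchange rate to an interval, and the rate behaves like a reflected diffusion. Neuman and Schied~\cite{NS} studied an investor who trades only while the rate sits at the barrier. They measured trading speed relative to local time and charged its $p$-th power, $p\ge2$, in analogy with the Almgren--Chriss model~\cite{AC}. The optimal strategy turned out to be given by the superprocess with a point catalyst~\cite{DF94}. Their investor pays a bounded penalty per unit of $|X_T|^p$ for the remaining inventory $X_T$ and is not required to close the position. Indeed, with trading at the barrier only, no deadline allows complete liquidation at finite cost.

This raises the question of how much liquidity is needed at the other prices, and how much time, before a position can be closed with certainty. Problems with the constraint $X_T=0$ have been solved in~\cite{Schied,AJK,GHS}, and for target zones in~\cite{EQW}, among others. There, trading takes place in calendar time, and the assumptions on the impact coefficient ensure from the outset that the cost is finite. Here we describe liquidity by an arbitrary measure $\mu$ on the set of prices and ask \emph{when} it is finite.

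By the correspondence found in~\cite{Schied,NS}, this is also a question on branching processes: for $p\ge2$ the cost is finite exactly if the superprocess with catalyst $\mu$ can be extinct at time $T$. With a single point catalyst the process survives at all finite times~\cite{FL}. Dawson, Fleischmann and Mueller~\cite{DFM} gave a sufficient criterion for finite time extinction and verified it for stable and for power-law catalysts. They asked for conditions on the catalyst that are both necessary and sufficient (Section~1.4 of the arXiv version). In analytic terms, one asks how long a singularity survives in the heat equation with superlinear absorption. Shishkov and V\'eron~\cite{SV} and Marcus and Shishkov~\cite{MS} treated, in any dimension, absorption coefficients that vanish at one point like $e^{-\omega(|x|)/|x|^2}$. Under monotonicity assumptions, the singularity then either disappears at once or stays forever. A Dini condition on $\omega$ decides between the two, and the exponent of the nonlinearity plays no role.

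In this paper we treat all Radon measures $\mu$ in dimension one and all $p>1$. The range of $p$ includes the square-root law $p=3/2$, for which there is no superprocess. Theorem~\ref{main thm} identifies the critical horizon, with its exact constant, as the value of a deterministic packing problem for intervals. Theorem~\ref{ext thm} characterizes almost sure extinction in finite time for driftless motion with bounded volatility. Theorem~\ref{ladder thm} shows that general measures behave differently from the monotone ones: the critical horizon can be positive and finite, and its finiteness can depend on $p$. In particular, there are markets in which a position can be closed under square-root impact but not under linear impact.

The verification argument we use is that of~\cite{Schied,NS}, and the passage from penalties to the constraint is as in~\cite{Schied,AJK}. Cutting time into stages and tracking paths that avoid the catalyst is the idea of~\cite{DFM}. Estimating the length of each stage by a principal eigenvalue is familiar from sublinear extinction problems~\cite{BHV}. What we add is an exact account of the cost of \emph{moving} between regions of low liquidity. We read it off from a typical price path under the measure defined by the investor's marginal cost, and we match it by subsolutions.

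Section~\ref{sec-res} states the results, and Section~\ref{sec-proofs} proves them.

\section{Statement of Results}\label{sec-res}

Let $Z\subset\bR$ be a nondegenerate interval, $\sigma:Z\to(0,\infty)$ continuous, and $b:Z\to\bR$ measurable and locally bounded. Under $P_z$, the price $S$ starts from $z\in Z$ and follows $dS_t=\sigma(S_t)\,dB_t+b(S_t)\,dt$. It is instantaneously reflected at those endpoints that belong to $Z$, which we call \emph{barriers}. We assume that it does not reach the other endpoints in finite time. The filtration $(\cF_t)$ is the usual augmentation of the one generated by $S$. We write $L^x$ for the semimartingale local time of $S$, chosen continuous in $x\in Z$.

The \emph{liquidity measure} $\mu$ is any Borel measure on $Z$ that is finite on compact sets. It defines the trading clock
$$A_t:=\int_Z L^x_t\,\mu(dx).$$
A strategy is a progressively measurable process $\xi$ with $\int_0^T|\xi_t|\,dA_t<\infty$ a.s. Its inventory is $X^\xi_t=x_0+\int_0^t\xi_s\,dA_s$, where $x_0\neq0$, and it is called \emph{liquidating} if $X^\xi_T=0$ a.s. For $p>1$ and a bounded measurable function $\phi\ge0$, its cost is
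\begin{equation}\label{cost}
E_z\bigg[\int_0^T|\xi_t|^p\,dA_t+\int_0^T\phi(S_t)|X_t^\xi|^p\,dt\bigg].
\end{equation}
A point mass at the barrier gives the model of~\cite{NS}. The choice $\mu(dx)=\sigma(x)^{-2}dx$ gives $A_t=t$, as in the Almgren--Chriss model. Throughout,
$$\beta:=\frac1{p-1},\qquad q:=1+\beta.$$
The following proposition reduces the problem to the finiteness of one function.

\begin{proposition}\label{control prop}
For each $k>0$ there is a unique Borel function $u_k\ge0$, bounded on $[0,T]\times Z$ for every $T$, such that
\begin{equation}\label{FK}
u_k(t,z)=E_z\Big[ke^{-K_t}+\int_0^t\phi(S_s)e^{-K_s}\,ds\Big],\qquad K_s:=\frac1\beta\int_0^su_k(t-r,S_r)^\beta\,dA_r.
\end{equation}
If the penalty $kE_z[|X_T^\xi|^p]$ is added to~\eqref{cost}, the minimum over all strategies is $|x_0|^pu_k(T,z)$.

Let $u$ be the increasing limit of $u_k$ as $k\uparrow\infty$. The infimum of~\eqref{cost} over liquidating strategies equals $|x_0|^pu(T,z)$. If it is finite, it is attained by a $dA_t\otimes P_z$-a.e.\ unique strategy, whose inventory is
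$$X_t^*=x_0\exp\Big(-\int_0^tu(T-s,S_s)^\beta\,dA_s\Big).$$
\end{proposition}

\subsection{The critical horizon}

It is convenient to unfold the barriers. Reflecting $Z$ at its barriers, repeatedly if there are two, produces an open interval. We extend $\mu$ to this interval as the sum of all its mirror images, so that an atom at a barrier is doubled, and we keep the notation $\mu$. Let
$$R(x,y):=\int_{[x\wedge y,\,x\vee y]}|y-r|\,\mu(dr).$$
For a driftless price reflected at $x$, the mean trading time that elapses before $y$ is reached equals $2R(x,y)$. We write $|I|$ for the length of an interval $I$.

\begin{definition}
A \emph{route} is a finite sequence $(I_n)_{N\le n\le N'}$ of nonempty compact intervals such that
\begin{equation}\label{route}
R(x,y)\le e^{n-qm}\qquad\text{whenever $m\le n$, $x\in I_m$, and $y\in I_n$.}
\end{equation}
Let $\Theta_\delta(z)$ be the supremum of $\sum_n|I_n|^2$ over all routes that lie in $[z-\delta,z+\delta]$ and have $N\ge1/\delta$. We set $\Theta(z):=\lim_{\delta\downarrow0}\Theta_\delta(z)$ and
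\begin{equation}\label{Tstar}
T_*(z):=\frac{2\,\Theta(z)}{\pi^2\sigma(z)^2}\in[0,\infty].
\end{equation}
\end{definition}

We can now state our main result.

\begin{theorem}\label{main thm}
Let $p>1$, $z\in Z$, and $T>0$.
\begin{enumerate}[\rm(a)]
\item If $T>T_*(z)$, there is a liquidating strategy with finite cost. Moreover, $u(T,\cdot)$ is bounded in a neighborhood of $z$.
\item If $T<T_*(z)$, there is no liquidating strategy with finite cost.
\end{enumerate}
\end{theorem}

Thus the critical horizon depends only on $p$, on $\sigma(z)$, and on the restriction of $\mu$ to an arbitrarily small neighborhood of $z$. We make no assertion for $T=T_*(z)$.

A route can be viewed as a scenario that is unfavorable to the investor, in which the price lies in $I_n$ while the marginal cost of the inventory is about $e^n$. For $I=[a,a']$ we have $R(a,a')+R(a',a)=|I|\mu(I)$, so the case $m=n$ of~\eqref{route} yields
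\begin{equation}\label{thin}
|I_n|\,\mu(I_n)\le2e^{-\beta n}.
\end{equation}
This says that $I_n$ offers too little liquidity at that cost. Keeping the price in $I_n$ for the time $2|I_n|^2/(\pi^2\sigma^2)$ has probability about $1/e$ and raises $n$ by one. The conditions with $m<n$ give the cost of slipping past the liquidity between two intervals. For example, passing an atom roughly multiplies $n$ by $q$.

\subsection{Finite time extinction}

In this subsection $\phi=0$. For $\beta\le1$, the superprocess with motion $S$ and catalyst $\mu$ is the Markov process $Y$ in the finite measures on $Z$ with $\bE_\nu[e^{-\<f,Y_t\>}]=e^{-\<v(t,\cdot),\nu\>}$, where $f\ge0$ is bounded and $v\ge0$ solves
\begin{equation}\label{logLaplace}
v(t,z)=E_z[f(S_t)]-\frac1\beta E_z\Big[\int_0^tv(t-s,S_s)^q\,dA_s\Big].
\end{equation}
It exists if $\sup_zE_z[A_t]\to0$ as $t\downarrow0$ \cite{Dynkin}, and also for Brownian motion, $\beta=1$, and tempered $\mu$ \cite{DFM}. Our statements on $Y$ apply whenever it exists. For $f=k$ we have $v=u_k$, by the equivalence of~\eqref{FK} and~\eqref{N} below. Hence
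$$\bP_\nu[Y_T=0]=e^{-\<u(T,\cdot),\nu\>}.$$
By Theorem~\ref{main thm}, $T_*(z)$ is therefore the infimum of all $T$ with $\bP_{\delta_z}[Y_T=0]>0$. Almost sure extinction in finite time means that $\<u(T,\cdot),\nu\>\to0$ as $T\uparrow\infty$.

\begin{theorem}\label{ext thm}
Let $p>1$. Suppose that $Z$ is closed, $b=0$, and $\sigma$ is bounded, and let $\nu\ne0$ be a finite measure with compact support. Then $\<u(T,\cdot),\nu\>\to0$ as $T\uparrow\infty$ if and only if
\begin{enumerate}[\rm(i)]
\item $\Theta(z)<\infty$ for every $z\in Z$, and
\item the equation $U''=\frac2\beta U^q\mu$ has no continuous solution $U\ge0$ on $\bR$ other than $U=0$.
\end{enumerate}
In particular, for $\beta\le1$ these two conditions are necessary and sufficient for $Y$ to die out in finite time $\bP_\nu$-a.s.

Condition {\rm(ii)} follows from {\rm(i)} if $Z$ is compact. The same is true for almost every realization of a stationary random measure $\mu$ if $Z=\bR$ and $\sigma$ is constant.
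\end{theorem}

\subsection{Integral tests and a phase transition}

In many cases $T_*$ can be found from the mass of small intervals.

\begin{corollary}\label{tests}
Let $p>1$ and $z\in Z$.
\begin{enumerate}[\rm(a)]
\item If $\displaystyle\int_0^\delta r\sup_{|x-z|\le\delta}\log^+\frac1{\mu([x-r,x+r])}\,dr<\infty$ for some $\delta>0$, then $T_*(z)=0$.
\item If $\displaystyle\int_0^\delta r\log^+\frac1{\mu((z,z+r))}\,dr=\infty$ for all small $\delta>0$, then $T_*(z)=\infty$. The same holds with $(z-r,z)$ in place of $(z,z+r)$.
\end{enumerate}
\end{corollary}

Part (b) covers the model of~\cite{NS}. For $\mu(dx)=h(|x|)\,dx$ with nondecreasing $h$, the two tests at $z=0$ are complementary and reduce to the convergence or divergence of $\int_{0}r\log^+(1/h(r))\,dr$. This is the Dini condition of~\cite{SV,MS}. For a stable random measure of index $\gamma\in(0,1)$, the Borel--Cantelli lemma shows that, for large $n$, each dyadic interval of length $2^{-n}$ in a given compact set contains an atom of mass at least $2^{-2n/\gamma}$. So part (a) and Theorem~\ref{ext thm} recover the main result of~\cite{DFM}.

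No test that is independent of $p$ can cover all measures. To see this, consider a market whose liquidity is concentrated on a ladder of prices approaching the barrier. Let $S$ be standard Brownian motion reflected in $Z=[0,1]$. For $\kappa>1$ let
$$c_l:=\kappa^{-l/2},\qquad G_l:=(c_{l+1},c_l),\qquad d_l:=|G_l|=d_0\kappa^{-l/2},\qquad d_0=1-\kappa^{-1/2},$$
and
\begin{equation}\label{ladder}
\mu(dx):=\sum_{l\ge1}d_l\,\delta_{c_l}(dx)+\sum_{l\ge0}e^{-\kappa^l}\mathbf 1_{G_l}(x)\,dx.
\end{equation}

\begin{theorem}\label{ladder thm}
For the measure~\eqref{ladder} we have $T_*(z)=0$ for $z>0$, and
$$T_*(0)=\begin{cases}\dfrac{2(p-1)d_0^2}{\pi^2}&\text{if $1<p\le\dfrac{\kappa}{\kappa-1}$,}\\[3mm]\infty&\text{if $p>\dfrac{\kappa}{\kappa-1}$.}\end{cases}$$
For $\beta\le1$, the corresponding superprocess, started from any $\nu\neq0$, dies out in finite time a.s.\ if and only if $1+\beta\ge\kappa$.
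\end{theorem}

Every number in $(1,\infty)$ thus occurs as a critical exponent. For $2<\kappa\le3$, an investor who starts at the barrier can liquidate under square-root impact, given enough time, but never under linear impact.

\section{Proofs}\label{sec-proofs}

\begin{proof}[Proof of Proposition~\ref{control prop}]
By homogeneity we may take $x_0=1$.

\emph{Step 1: verification and uniqueness.} Let $u_k\ge0$ be a solution of~\eqref{FK} that is bounded on finite time intervals. All $(\cF_t)$-martingales are continuous. By the strong Markov property and the optional section theorem, $u_k(t-s,S_s)e^{-K_s}+\int_0^s\phi(S_r)e^{-K_r}dr$ is therefore a continuous martingale in $s\le t$. Integration by parts shows that
\begin{equation}\label{N}
N_s:=u_k(t-s,S_s)+\int_0^s\phi(S_r)\,dr-\frac1\beta\int_0^su_k(t-r,S_r)^q\,dA_r
\end{equation}
is a continuous local martingale. Conversely, this property and $u_k(0,\cdot)=k$ imply~\eqref{FK}.

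Replacing an inventory $X$ by $(\min_{s\le t}X_s)^+$ increases neither $|\xi|$ nor $|X|$. So we need only consider $\xi\le0$ and $0\le X\le1$. Take $t=T$ in~\eqref{N}, write $u_k$ for $u_k(T-s,S_s)$, and let
$$C_s:=\int_0^s|\xi_r|^p\,dA_r+\int_0^s\phi(S_r)X_r^p\,dr+X_s^pu_k.$$
Then
$$dC_s=\Big(|\xi_s|^p-p|\xi_s|(X_su_k^\beta)^{p-1}+(p-1)(X_su_k^\beta)^p\Big)\,dA_s+X_s^p\,dN_s.$$
By Young's inequality the bracket is nonnegative, and it vanishes if $|\xi_s|=X_su_k^\beta$. Localization, with monotone convergence for the integrals and bounded convergence for $X^pu_k$, gives $E_z[C_T]\ge u_k(T,z)$. Equality holds for the strategy $\xi^k$ with inventory $X^k_t=\exp(-\int_0^tu_k^\beta\,dA)$. Thus $u_k$ is the value function of the penalized problem. In particular, it is unique, nondecreasing in $k$, and nonincreasing in $\mu$.

\emph{Step 2: existence.} Suppose first that $\mu$ has compact support, so that $\sup_zE_z[A_t]\to0$ as $t\downarrow0$. Let $c:=k+T\sup\phi$ and $\psi(v):=(v^+\wedge c)^q/\beta$. Since $\psi$ is bounded and Lipschitz, Picard iteration on short time intervals gives a bounded solution of
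$$v(t,z)=E_z\Big[k+\int_0^t\phi(S_s)\,ds-\int_0^t\psi(v(t-s,S_s))\,dA_s\Big],\qquad t\le T.$$
The Feynman--Kac formula with the bounded killing rate $\psi(v)/v\ge0$ (zero for $v\le0$) shows that $0\le v\le c$ and hence that $v$ solves~\eqref{FK}. For general $\mu$, restrict $\mu$ to compact intervals that increase to $Z$. The solutions decrease, and dominated convergence applies in~\eqref{FK} because $A_t<\infty$.

\emph{Step 3: the constraint.} Every liquidating strategy costs at least $u_k(T,z)$ for each $k$, hence at least $u(T,z)$. Suppose that $u(T,z)<\infty$. Then $(\xi^k)$ is bounded in $L^p(dA_t\otimes P_z)$, so it has a progressively measurable weak limit $\xi^*$ along a sequence $k\uparrow\infty$. Also $X^k_t\downarrow X_t^*$ by monotone convergence. Testing against $\mathbf 1_{[0,t]}\mathbf 1_G$ for events $G\subset\{A_T\le n\}$ gives $X^*_t=X_t^{\xi^*}$ a.s.\ for each $t\le T$. By monotonicity and continuity this holds for all $t$ simultaneously. From $kE_z[(X^k_T)^p]\le u(T,z)$ we get $X_T^*=0$. By weak lower semicontinuity the cost of $\xi^*$ is at most $u(T,z)$. Uniqueness follows from strict convexity.
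\end{proof}

Since $|X^k|\le|x_0|$, the function $\phi$ changes $u_k(T,z)$ by at most $T\sup\phi$. \emph{From now on we take $\phi=0$.} Then $u_k\le k$, and $u_k$ is nonincreasing in time, since the investor is free to stop trading early.

\subsection{Preliminaries}

We first replace routes by a coarser notion, which tolerates errors. Let $v_j:=e^{j^2}$. For $C\in\bR$, a \emph{$C$-chain} is a finite sequence $(J_j)_{j_0\le j\le j_1}$ of nonempty compact intervals such that
\begin{equation}\label{chain}
R(x,y)\le e^{Ci}\,\frac{v_j}{v_i^q}\qquad\text{whenever $i\le j$, $x\in J_i$, and $y\in J_j$.}
\end{equation}
Let $\Theta^C_\delta(z)$ be the supremum of $\sum_j2j|J_j|^2$ over the $C$-chains in $D:=[z-\delta,z+\delta]$ with $j_0\ge1/\delta$. We always take $\delta\le1/4$ so small that $R\le1$ on $D\times D$.

\begin{lemma}\label{chain lemma}
For every $C\in\bR$ we have $\Theta_\delta^C(z)\downarrow\Theta(z)$ as $\delta\downarrow0$.
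\end{lemma}

\begin{proof}
Let $C,C'\in\bR$ and choose an integer $s\ge(2|C|+|C'|)/\beta$. We claim that, if $(J_j)$ is a $C$-chain and $j_0$ is large, then $(J_{j+s})$ is a $C'$-chain. For $i\le j\le(1+\beta/2)i$ and $i\ge s$,
$$(j+s)^2-q(i+s)^2+C(i+s)\le j^2-qi^2-s\beta i+2|C|i\le j^2-qi^2+C'i.$$
For $j>(1+\beta/2)i$ we have $j^2-qi^2+C'i\ge\beta^2i^2/4-|C'|i\ge0$, and the required bound follows from $R\le1$. The shift multiplies $\sum2j|J_j|^2$ by a factor of at least $1-s/j_0$. So the limit of $\Theta^C_\delta(z)$ does not depend on $C$.

Let $B_j:=\{j^2,\dots,j^2+2j\}$. Given a $(-2q)$-chain, we obtain a route by setting $I_n:=J_j$ for $n\in B_j$. Conversely, given a route, let $J_j$ be the longest of its intervals with index in $B_j$. Then $\sum|I_n|^2\le\sum(2j+1)|J_j|^2$. Moreover, $(J_j)$ is a $2q$-chain: use~\eqref{route} for $j\le qi$ and $R\le1$ for $j>qi$. The assertion follows.
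\end{proof}

Next we remove the barriers and the drift. Extend $\sigma$ evenly and $b$ oddly across the barriers. Folding the resulting diffusion back onto $Z$ gives a copy of $S$, and its clock for the unfolded measure is $A$. So the unfolded function $u_k$ solves~\eqref{FK} in the unfolded model. Now let $\mathsf s\in C^1$ be a scale function. The process $\mathsf s(S)$ has no drift and has the continuous volatility $(\mathsf s'\sigma)\circ\mathsf s^{-1}$. Its clock is again $A$ if the liquidity measure is the image of $\mu/\mathsf s'$ under $\mathsf s$. Near $z$, this transformation multiplies lengths by $\mathsf s'(z)+o(1)$ and $R$ by a factor between $1/2$ and $2$. Such a factor changes $C$ in~\eqref{chain} by at most one, so $T_*(z)$ is unchanged by Lemma~\ref{chain lemma}. \emph{In the proofs of Theorems~\ref{main thm} and~\ref{ext thm} we may thus assume that $Z$ is open and $b=0$.}

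We use the following comparison principle. Let $g\ge0$ be continuous on $[t_0,t]\times[a,a']$, with $g\le u_k$ at time $t_0$ and at the points $a$ and $a'$. Suppose that, under each $P_x$,
$$g(t-s,S_s)-\frac1\beta\int_0^sg(t-r,S_r)^q\,dA_r$$
is a local submartingale until $s=t-t_0$ or $S$ leaves $(a,a')$. Then $g(t,\cdot)\le u_k(t,\cdot)$ on $[a,a']$. Indeed, if $g(t,x)>u_k(t,x)$, then by~\eqref{N} the process $(g-u_k)(t-s,S_s)$ is a bounded continuous submartingale up to its first zero. The boundary conditions force this zero to occur, which is a contradiction.

The next two lemmas transport lower bounds for $u_k$ in space and in time.

\begin{lemma}\label{move lemma}
Let $[a,y]\subset Z$ and $\gamma>0$, and let $H\ge0$ be a bounded Borel function with
\begin{equation}\label{super}
\gamma(x-a)+\frac2\beta\int_{(a,x]}(x-r)H(r)^q\,\mu(dr)\le H(x),\qquad a\le x\le y.
\end{equation}
If $u_k(t,y)\ge H(y)$, then $u_k(t,x)\ge\gamma(x-a)$ for $x\in[a,y]$. The mirror image of this statement holds as well.
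\end{lemma}

\begin{proof}
Monotone iteration starting from zero yields a function $U\le H$ that satisfies~\eqref{super} with equality. It is convex and increasing, with $U(a)=0$ and $U''=\frac2\beta U^q\mu$. By the It\^o--Tanaka formula, $U(S)-\frac1\beta\int U(S)^q\,dA$ is a local martingale until $S$ leaves $(a,y)$. For $t'\le t$ we have $U\le U(y)\le u_k(t',y)\le k$. The comparison principle gives $u_k(t,x)\ge U(x)\ge\gamma(x-a)$.
\end{proof}

Taking $H$ equal to a constant $h$, we see that
\begin{equation}\label{const}
4h^\beta(y-a)\mu([a,y])\le\beta\ \text{ and }\ u(t,y)>h\quad\Longrightarrow\quad u(t,x)\ge\frac h2\cdot\frac{x-a}{y-a}\ \text{ on }[a,y].
\end{equation}
This has two consequences.
\begin{enumerate}
\item[(P1)] If $u(T,\cdot)$ is unbounded in every neighborhood of $z$, then $u(T,z)=\infty$. To see this, fix any $h$ and apply~\eqref{const} with $a=z-d$, $y\in[z,z+d]$, and $d$ small, or apply its mirror image. This gives $u(T,z)\ge h/4$.
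\item[(P2)] If $\inf_Tu(T,\cdot)$ is positive at one point, then it is positive everywhere. Here one takes $h$ small.
\end{enumerate}

\begin{lemma}\label{wait lemma}
Let $J=[a,a']\subset Z$ have midpoint $y$, let $\bar\sigma\ge\max_J\sigma$, and put $\varphi(x):=\sin(\pi(x-a)/|J|)$. Suppose that $w>0$ and $\eta\in(0,1)$ satisfy $w^\beta|J|\mu(J)\le\beta\eta$. If $u_k(t,\cdot)\ge w\varphi$ on $J$, then for all $s\ge0$,
$$u_k(t+s,y)\ge(1-\eta)we^{-\lambda s},\qquad\text{where }\lambda:=\frac{\pi^2\bar\sigma^2}{2(1-\eta)|J|^2}.$$
\end{lemma}

\begin{proof}
Let $\chi:=w^\beta/\beta$, and let $F$ solve $F''=-2\chi\mu$ in $(a,a')$ with zero boundary values. Then
$$0\le F\le2\chi\mu(J)\dist(\cdot,\partial J)\le\chi|J|\mu(J)\varphi\le\eta\varphi.$$
So $\psi:=\varphi-F$ satisfies $(1-\eta)\varphi\le\psi\le\varphi$. Put $g(t+s,x):=we^{-\lambda s}\psi(x)$. By the It\^o--Tanaka formula, the finite variation part of $r\mapsto g(t+s-r,S_r)$ has the differential
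$$we^{-\lambda(s-r)}\Big[\Big(\lambda\psi-\frac{\pi^2\sigma^2}{2|J|^2}\varphi\Big)(S_r)\,dr+\chi\,dA_r\Big]\ge\frac1\beta\,g(t+s-r,S_r)^q\,dA_r.$$
The comparison principle now gives the result.
\end{proof}

Our last lemma bounds the probability that the price travels while the clock hardly advances.

\begin{lemma}\label{hit lemma}
For $x\in Z$ and $\alpha,\rho>0$,
$$P_x\big[A_t\le\alpha\text{ and }R(x,S_t)\ge\rho\text{ for some }t\big]\le e\alpha/\rho.$$
\end{lemma}

\begin{proof}
The function $f:=R(x,\cdot)$ is nonnegative and convex, with $f(x)=0$ and $f''=\mu+\mu(\{x\})\delta_x\le2\mu$. By the It\^o--Tanaka formula, $(\alpha+f(S_t))e^{-A_t/\alpha}$ is a nonnegative supermartingale starting from $\alpha$. On the event in question it reaches $\rho/e$.
\end{proof}

\subsection{Proof of the formula for the critical horizon}

\begin{proof}[Proof of Theorem~\ref{main thm}\,{\rm(b)}]
Choose $\eta\in(0,1)$ with $T<(1-\eta)^3T_*(z)$. Let $\delta$ be small, let $\bar\sigma:=\max_D\sigma$, and let $(J_j)_{j_0\le j\le j_1}$ be a $(-4q)$-chain in $D$ with $j_0\ge1/\delta$. Denote the midpoint of $J_j$ by $y_j$, and take $k\ge v_{j_1}$.

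\emph{Step 1: moving.} We show that for $i<j$,
\begin{equation}\label{step1}
u_k(t,y_j)\ge v_{j-1}\quad\Longrightarrow\quad u_k(t,x)\ge v_i\dist(x,\partial J_i)\ \text{ for all }x\in J_i.
\end{equation}
By symmetry it suffices to treat $x\le y_j$. Let $a=a_i:=\min J_i$, and let $a_l:=\max(J_i\cup\dots\cup J_l)$ for $i<l\le j$. Define $H(a):=v_i$ and $H:=v_{l-1}$ on $(a_{l-1},a_l]$. Then $H(y_j)\le v_{j-1}$. By Lemma~\ref{move lemma} it remains to check~\eqref{super} with $\gamma=v_i$.

Let $x'\in(a_{l-1},a_l]$. Since this interval is nonempty, either $a_l\in J_l$, or $l=i+1$ and $a_l\in J_i$. For $i\le m<l$, pick $x_m\in J_m$ with $x_m\le a_m$. By~\eqref{chain} and $R\le1$, the interval $(a_m,a_{m+1}]$ contributes at most
$$v_m^qR(x_m,a_l)\le\min\{v_m^q,\,e^{-4qm}v_l\}\le e^{-4l}v_l$$
to the integral in~\eqref{super} at $x'$. For the last inequality, use the first term if $m\le l/q$ and the second one otherwise, and recall that $l\ge1/\delta$ is large. The left-hand side of~\eqref{super} is thus at most $v_i/2+\frac2\beta le^{-4l}v_l\le v_{l-1}$. This proves~\eqref{step1}.

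\emph{Step 2: waiting.} Call an index $i$ \emph{long} if $|J_i|\ge i^{-2}$, and set
$$s_i:=(1-\eta)^2\,\frac{2}{\pi^2\bar\sigma^2}\,2i|J_i|^2.$$
Suppose that $i$ is long and that $u_k(t,\cdot)\ge v_i\dist(\cdot,\partial J_i)$ on $J_i$. Then Lemma~\ref{wait lemma} applies with $w=v_i/(\pi i^2)$, because $v_i^\beta|J_i|\mu(J_i)\le2e^{-4qi}\le\beta\eta$ by~\eqref{chain}. For small $\delta$ it gives
\begin{equation}\label{step2}
u_k(t+s_i,y_i)\ge\frac{1-\eta}{\pi i^2}\,v_i\,e^{-2(1-\eta)i}\ge v_{i-1}.
\end{equation}

\emph{Step 3: conclusion.} The indices that are not long contribute at most $\sum_{j\ge j_0}2j^{-3}=O(\delta^2)$ to $\sum2j|J_j|^2$. By Lemma~\ref{chain lemma}, for all small $\delta$ we can therefore choose the chain so that the sum of the $s_i$ over the long indices exceeds $T$. We start at time $0$, where $u_k=k$, with the largest long index. We then pass through the long indices in decreasing order, applying~\eqref{step2} and~\eqref{step1} alternately. Since $u_k$ is nonincreasing in time, we end with a point $y\in D$ at which $u_k(T,y)\ge v_{j_0-1}$. Letting $\delta\downarrow0$ and using (P1) gives $u(T,z)=\infty$.
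\end{proof}

\begin{proof}[Proof of Theorem~\ref{main thm}\,{\rm(a)}]
By (P1) it is enough to show that $u(T,z)<\infty$. Suppose that this fails. By Lemma~\ref{chain lemma} we can fix $\delta$ such that, with $\underline\sigma:=\min_D\sigma$,
\begin{equation}\label{delta choice}
\Theta_\delta(z)<\infty\qquad\text{and}\qquad\frac{2}{\pi^2\underline\sigma^2}\,\Theta_\delta^{4q}(z)<T.
\end{equation}
Let $j_0\ge1/\delta$ be a large integer. How large it must be will not depend on $k$. Choose $k$ with $u_k(T,z)\ge v_{j_0}$.

\emph{Step 1: a change of measure.} For $t\le T$ let
$$M_t:=\frac{v_{j_0}}{u_k(T,z)}\,u_k(T-t,S_t)\exp\Big(-\frac1\beta\int_0^tu_k(T-s,S_s)^\beta\,dA_s\Big).$$
Up to a constant factor, this is the marginal cost $u_k\cdot(X^k)^{p-1}$ of the optimal inventory. By~\eqref{FK}, $M$ is a continuous martingale with $0<M\le k$ and $M_0=v_{j_0}$. Moreover, $M_t^\beta\,dA_t\le-d\exp(-\int_0^tu_k^\beta\,dA)$, so that
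\begin{equation}\label{fuel}
\int_0^TM_t^\beta\,dA_t\le1.
\end{equation}
Define $dQ:=(M_T/M_0)\,dP_z$ and
$$\zeta:=T\wedge\inf\{t\,|\,|S_t-z|=\delta\},\qquad\tau_j:=\zeta\wedge\inf\{t\,|\,M_t=v_j\},\quad j\ge j_0.$$
We have $M_{\tau_{j+1}}\le v_{j+1}$ and $P_z[\tau_i<\zeta]\le M_0/v_i$. Hence, for $i\le j$ and any event $G\in\cF_{\tau_{j+1}}$ contained in $\{\tau_i<\zeta\}$,
\begin{equation}\label{transfer}
P_z[G\,|\,\cF_{\tau_i}]\le\varepsilon\quad\Longrightarrow\quad Q[G]\le\varepsilon\,v_{j+1}/v_i.
\end{equation}

\emph{Step 2: three families of exceptional events.} First, $1/M$ is a $Q$-martingale. So the event that $\tau_i<\zeta$ and $\min_{[\tau_i,T]}M\le e^{-i}v_i$ has $Q$-probability at most $e^{-i}$. Outside this event, \eqref{fuel} shows that on $\{\tau_i<\zeta\}$,
$$A_T-A_{\tau_i}\le\alpha_i:=e^{\beta i}v_i^{-\beta}.$$

Second, for $j_0\le i\le j$ let
$$\rho_{ij}:=e^j\alpha_i\frac{v_{j+1}}{v_i}=e^{3j+1+\beta i}\,\frac{v_j}{v_i^q}.$$
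Consider the event that $\tau_i<\zeta$ and that some $t\in[\tau_i,\tau_{j+1}]$ satisfies both $A_t-A_{\tau_i}\le\alpha_i$ and $R(S_{\tau_i},S_t)\ge\rho_{ij}$. By Lemma~\ref{hit lemma} and~\eqref{transfer}, its $Q$-probability is at most $e^{1-j}$.

Third, let $I$ be one of the at most $9j^4$ nondegenerate compact intervals in $[z-1,z+1]$ with endpoints in $z+j^{-2}\bZ$. Consider the event that $\tau_j<\zeta$, that $S$ stays in $I$ during $[\tau_j,\tau_{j+1}]$, and that
$$\tau_{j+1}-\tau_j>\frac{2|I|^2}{\pi^2\underline\sigma^2}(2j+1+6\log j).$$
A standard Brownian motion stays in $I$ for a time $t$ with probability at most $\frac4\pi e^{-\pi^2t/(2|I|^2)}$. By a time change and~\eqref{transfer}, this event has $Q$-probability at most $2j^{-6}$.

The total probability of all these events is at most $\sum_{j\ge j_0}(e^{-j}+je^{1-j}+18j^{-2})$, which is less than one for large $j_0$. We fix a path that belongs to none of them. Since $M\le k$, there is a largest index $j_1$ with $\tau_{j_1}<\zeta$. For $j_0\le j\le j_1$ let $x_j:=S_{\tau_j}$, and let $\Gamma_j$ be the range of $S$ on $[\tau_j,\tau_{j+1}]$. Then
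\begin{align}
R(x_i,y)&\le\rho_{ij}\qquad\text{for $i\le j$ and $y\in\Gamma_j$,}\label{good1}\\
\tau_{j+1}-\tau_j&\le\frac{2}{\pi^2\underline\sigma^2}\big(|\Gamma_j|+2j^{-2}\big)^2(2j+1+6\log j).\label{good2}
\end{align}

\emph{Step 3: the path leaves $D$ before time $T$.} Let $J_j$ arise from $\Gamma_j$ by moving each endpoint towards $x_j$ by the distance $j^{-2}$, but not beyond $x_j$. Let $x\in J_i$ with $x\ne x_i$. Applying~\eqref{good1} with $j=i$ to the endpoint of $\Gamma_i$ beyond $x$ shows that the closed segment between $x$ and $x_i$ has $\mu$-mass at most $i^2\rho_{ii}$. Since $|D|\le1$, it follows that for $i\le j$ and all $x\in J_i$, $y\in J_j$,
$$R(x,y)\le i^2\rho_{ii}+R(x_i,y)\le(1+i^2)\rho_{ij}.$$
For $j\le qi$ and large $j_0$, this is at most $e^{4qi}v_j/v_i^q$. For $j>qi$ the same bound follows from $R\le1$. So $(J_j)$ is a $4q$-chain. Summing~\eqref{good2} and using Minkowski's inequality gives
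$$\zeta\le\frac2{\pi^2\underline\sigma^2}\sum_{j=j_0}^{j_1}\big(|J_j|+4j^{-2}\big)^2(2j+1+6\log j)\le\frac2{\pi^2\underline\sigma^2}\,\Theta^{4q}_\delta(z)+o(1),$$
where $o(1)$ is deterministic and tends to zero as $j_0\uparrow\infty$. By~\eqref{delta choice} we get $\zeta<T$ for large $j_0$. Thus $|S_\zeta-z|=\delta$, and by symmetry we may suppose that $S_\zeta=z+\delta$.

\emph{Step 4: the path cannot leave $D$.} Let $I\subset D$ be a compact interval of positive length, and put $N:=\lceil1/\delta\rceil$ and $N':=N+\lceil\Theta_\delta(z)/|I|^2\rceil$. By the definition of $\Theta_\delta(z)$, the constant sequence $I_N=\dots=I_{N'}=I$ is not a route. Therefore $|I|\mu(I)>e^{-\beta N'}$. Let $z_l:=z+\delta(1-1/l)$ for $l\ge1$. Taking for $I$ the left half of $[z_l,z_{l+1}]$, we obtain
$$R(z_l,z_{l+1})\ge e^{-cl^4}$$
with a constant $c$ that depends neither on $l$ nor on $j_0$.

Let $i_l$ be the index for which the first visit to $z_l$ falls into $[\tau_{i_l},\tau_{i_l+1})$. Then $j_0\le i_l\le i_{l+1}\le j_1$ and $x_{i_l}\le z_l$. By~\eqref{good1}, for large $j_0$,
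$$-cl^4\le\log R(x_{i_l},z_{l+1})\le\log\rho_{i_li_{l+1}}\le\sqrt q\,i_{l+1}^2-q\,i_l^2.$$
Hence $i_{l+1}^2\ge\sqrt q\,i_l^2-cl^4$, and by iteration
$$i_{l+1}^2\ge q^{l/2}\Big(j_0^2-c\sum_{m\ge1}m^4q^{-m/2}\Big).$$
If $j_0$ is large enough, the right-hand side tends to infinity with $l$. This contradicts $i_{l+1}\le j_1$.
\end{proof}

\subsection{Proofs of the remaining results}

\begin{proof}[Proof of Theorem~\ref{ext thm}]
After unfolding we have $Z=\bR$. Let $u_\infty:=\inf_Tu(T,\cdot)$.

\emph{Sufficiency.} Assume (i). By Theorem~\ref{main thm}\,(a) and compactness, for each interval $[a,a']$ there is $T_0$ such that $u$ is bounded on $[T_0,\infty)\times[a,a']$. Let $\tau$ be the exit time from $(a,a')$, and note that $E_x[A_\tau]<\infty$. We take expectations in~\eqref{N} at time $s\wedge\tau$ and let $k$, $t$, and $s$ tend to infinity, in this order. Dominated convergence gives
$$u_\infty(x)=E_x[u_\infty(S_\tau)]-\frac1\beta E_x\Big[\int_0^\tau u_\infty(S_r)^q\,dA_r\Big].$$
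By the formula for the Green function of an interval, $u_\infty$ is convex and solves the equation in (ii). If (ii) holds, then $u_\infty=0$, and $\<u(T,\cdot),\nu\>\to0$ by dominated convergence.

\emph{Necessity.} By (P2) it suffices to find one point at which $u_\infty>0$. If (i) fails, such a point is provided by Theorem~\ref{main thm}\,(b). So assume that (i) holds, whence $\mu\ne0$, and let $U\ge0$ be a nonzero solution of the equation in (ii). It is not constant. By symmetry we may assume that $2\gamma:=U'(a)>0$ for some $a$, where derivatives are taken from the right. Monotone iteration below $U$ yields functions $V$ and $W$ on $[a,\infty)$ that satisfy~\eqref{super} with equality, with slopes $\gamma$ and $2\gamma$ respectively, and $W\ge2V$. The Wronskian $W'V-WV'$ vanishes at $a$, and its derivative is $\frac2\beta WV(W^\beta-V^\beta)\mu\ge0$. Hence $\Lambda:=W/V\ge2$ is nondecreasing, and $W'\ge\Lambda V'$.

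We claim that $u(T,a+1)\ge\gamma$ for all $T$. Suppose that this fails for some $T$. Lemma~\ref{move lemma} with $H=V$ then shows that $u(T,y)\le V(y)$ for all $y\ge a+1$. We apply Lemma~\ref{wait lemma} with $t=0$, $\eta=1/2$, and $J=[y-d,y+d]$. Since $\sigma$ is bounded, we obtain
\begin{equation}\label{mass}
V(y)^\beta\,d\,\mu([y-d,y+d])\ge e^{-c/d^2}\qquad\text{for $y\ge a+1$ and $0<d\le1$.}
\end{equation}
Here and below, $c$ denotes constants that do not depend on the space variables or on $d$.

For $x\ge a+1$ and $y:=x+4d$, let
$$\Delta:=V(y)-V(x)-4dV'(x)=\frac2\beta\int_{(x,y]}(y-r)V(r)^q\,\mu(dr).$$
If $\Delta\le V(y)/2$, then $V(x+d)\ge V(x)+dV'(x)\ge V(y)/8$. In this case, restricting the integral to $[x+d,x+3d]$ and using~\eqref{mass} at $x+2d$ gives $\Delta\ge e^{-c/d^2}V(y)$. So this bound holds in any case. The corresponding integral formula for $W$ yields
$$W(y)\ge\Lambda(x)\big(V(y)-\Delta\big)+\Lambda(x)^q\Delta.$$
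Since $\Lambda\ge2$, it follows that
$$\Lambda(x+4d)\ge\Lambda(x)+e^{-c/d^2}\Lambda(x)^q.$$
Taking $d=1$ shows that $\Lambda(x)\to\infty$ as $x\uparrow\infty$. Now put $x_{l+1}:=x_l+4l^{-2}$. Then $\log\Lambda(x_{l+1})\ge q\log\Lambda(x_l)-cl^4$, so $\Lambda(x_l)\to\infty$ if $x_1$ is large enough. This is impossible because $(x_l)$ is bounded. The claim follows.

\emph{The two special cases.} Assume (i). If the original zone is compact, then $u_\infty$ is periodic. If $\mu$ is stationary and $\sigma$ is constant, then $(u_\infty(n))_{n\in\bZ}$ is a stationary sequence. By Poincar\'e recurrence, almost surely on $\{u_\infty(0)<\infty\}$ it is bounded along subsequences tending to $+\infty$ and to $-\infty$. In both cases the convex function $u_\infty$ is constant. It vanishes because $\mu\ne0$, and (ii) follows from the necessity part.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{tests}]
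(a) Denote the supremum in the integrand by $h(r)$, and consider a route in $[z-\delta',z+\delta']$ with $\delta'\le\delta\wedge1$. If $|I_n|\ge2r$, then~\eqref{thin} gives $\beta n\le h(r)+\log(1/r)$. Hence
$$\sum_n|I_n|^2=8\int_0^{\delta'}r\,\#\{n\,|\,|I_n|\ge2r\}\,dr\le\frac8\beta\int_0^{\delta'}r\Big(h(r)+\log\frac1r\Big)\,dr,$$
which tends to zero with $\delta'$.

(b) Let $r_n$ be the largest $r\le\delta$ with $\mu((z,z+r))\le e^{-\beta n}$, and put $I_n:=[z+r_n/3,\,z+2r_n/3]$. For $m\le n$, $x\in I_m$, and $y\in I_n$ we have $R(x,y)\le e^{-\beta m}\le e^{n-qm}$. So every finite section of $(I_n)$ is a route. Moreover, for every $N$,
$$\sum_{n\ge N}r_n^2\ge2\int_0^\delta r\Big(\frac1\beta\log^+\frac1{\mu((z,z+r))}-N\Big)\,dr=\infty.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ladder thm}]
For $z>0$ we have $T_*(z)=0$ by Corollary~\ref{tests}\,(a). The statement on the superprocess will follow from Theorem~\ref{ext thm}. It remains to compute $\Theta(0)$. Note that $p\le\kappa/(\kappa-1)$ is equivalent to $q\ge\kappa$. As $\delta$ is small, all indices $l$ and $n$ below are large.

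\medskip\noindent{\bf Case 1: $q<\kappa$.} Let $n_l:=\lfloor\kappa^l/\beta\rfloor$, so that $n_l-qn_{l-1}\sim(1-q/\kappa)\kappa^l/\beta$. We say that $n$ belongs to stage $l$ if $n_{l-1}<n\le n_l$, and we then put
$$\varepsilon_n:=\min\{d_l/2,\,e^{n-qn_{l-1}}\},\qquad I_n:=[c_l-\varepsilon_n,\,c_l-\varepsilon_n/2]\subset G_l.$$
Let $m\le n$ belong to the stages $l\le l'$, and let $x\in I_m$ and $y\in I_n$. The density of $\mu$ contributes at most $\frac12e^{-\kappa^l}\le\frac12e^{n-qm}$ to $R(x,y)$. If $l'=l$, no atom contributes. If $l'=l+1$, one atom contributes at most $d_{l+1}\varepsilon_n\le\frac12e^{n-qm}$. If $l'\ge l+2$, then $n\ge qm$, and~\eqref{route} follows from $R\le1$. So every finite section of $(I_n)$ is a route. We have $|I_n|=d_l/4$ for $qn_{l-1}<n\le n_l$. Each stage therefore adds at least a fixed positive amount to $\sum|I_n|^2$, and $\Theta(0)=\infty$.

\medskip\noindent{\bf Case 2: $q\ge\kappa$.} For a compact interval $I\subset G_l$, the constant sequence $I_n=I$, $N\le n\le\kappa^l/\beta$, is a route. Letting $I\uparrow G_l$ and then $l\uparrow\infty$ gives $\Theta(0)\ge d_0^2/\beta$.

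For the converse, consider any route in $[-\delta,\delta]$ with $N\ge1/\delta$. Call $n$ \emph{long} if $|I_n|>1/n$. The other indices contribute $o(1)$ as $\delta\downarrow0$. Let $n$ be long. If $I_n$ contained an atom, its largest atom would have mass at least a constant times $1/n$, contrary to~\eqref{thin}. So $I_n\subset\pm G_{l(n)}$ for some $l(n)$. Since $d_{l(n)}>1/n$, we have $l(n)=O(\log n)$. Also,~\eqref{thin} gives $\beta n\le\kappa^{l(n)}+\log(2n^2)$, and hence
\begin{equation}\label{ceiling}
n\kappa^{-l(n)}\le\frac{1+o(1)}\beta.
\end{equation}
We will find a constant $B$ such that $\Phi(n):=\kappa^{-l(n)}(n-Bl(n))$ satisfies
\begin{equation}\label{potential}
\Phi(n)\ge\Phi(m)+\kappa^{-l(n)}\qquad\text{for long indices }m<n.
\end{equation}
For small $\delta$, each long $m$ satisfies $m-Bl(m)\ge1$. So~\eqref{potential} is immediate if $l(n)\le l(m)$.

Suppose that $l(n)>l(m)$ and, by symmetry, that $I_m\subset G_{l(m)}$. Let $g_l:=c_l-\kappa^{-2l}\in G_l$. By~\eqref{ceiling}, $|I_n|>\kappa^{-2l(n)}$, and so $\min I_n\le g_{l(n)}$. Put $m_{l(m)}:=m+1$. For $l(m)<l\le l(n)$, let $m_l\le n$ be the first index after $m$ whose interval meets $(-\infty,g_l]$. For $l(m)\le l<l(n)$, the interval $I_{m_l-1}$ contains a point to the right of the atom $c_{l+1}$, while $I_{m_{l+1}}$ contains a point to the left of or at $g_{l+1}$. Thus~\eqref{route} gives
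$$d_{l+1}\kappa^{-2(l+1)}\le e^{m_{l+1}-q(m_l-1)}.$$
It follows that $m_{l+1}\ge qm_l-cl$, with $c$ depending only on $\kappa$ and $q$. For $B:=(c+1)/\beta$ and $l\ge B$ we get $m_{l+1}-B(l+1)\ge q(m_l-Bl)$. Since $q\ge\kappa$, iteration yields
$$n-Bl(n)\ge\kappa^{l(n)-l(m)}\big(m+1-Bl(m)\big),$$
which implies~\eqref{potential}.

The first long index $n$ satisfies $\Phi(n)\ge\kappa^{-l(n)}$. Summing~\eqref{potential} over consecutive long indices and using~\eqref{ceiling}, we obtain
$$\sum_{n\text{ long}}|I_n|^2\le d_0^2\sum_{n\text{ long}}\kappa^{-l(n)}\le d_0^2\max_{n\text{ long}}\Phi(n)\le\frac{d_0^2+o(1)}\beta.$$
Hence $\Theta(0)=d_0^2/\beta=(p-1)d_0^2$, and the theorem follows from~\eqref{Tstar}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AC} R.~Almgren and N.~Chriss. Optimal execution of portfolio transactions. \emph{J. Risk} 3:5--39, 2000.

\bibitem{AJK} S.~Ankirchner, M.~Jeanblanc, and T.~Kruse. BSDEs with singular terminal condition and a control problem with constraints. \emph{SIAM J. Control Optim.} 52:893--913, 2014.

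\bibitem{BHV} Y.~Belaud, B.~Helffer, and L.~V\'eron. Long-time vanishing properties of solutions of some semilinear parabolic equations. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 18:43--68, 2001.

\bibitem{DF94} D.~A. Dawson and K.~Fleischmann. A super-Brownian motion with a single point catalyst. \emph{Stochastic Process. Appl.} 49:3--40, 1994.

\bibitem{DFM} D.~A. Dawson, K.~Fleischmann, and C.~Mueller. Finite time extinction of superprocesses with catalysts. \emph{Ann. Probab.} 28:603--642, 2000. arXiv:math/9809115.

\bibitem{Dynkin} E.~B. Dynkin. \emph{An Introduction to Branching Measure-Valued Processes}. American Mathematical Society, 1994.

\bibitem{EQW} R.~Elliott, J.~Qiu, and W.~Wei. Optimal liquidation in target zone models and Neumann problem of backward SPDEs with singular terminal condition. arXiv:1911.01634.

\bibitem{FL} K.~Fleischmann and J.-F. Le~Gall. A new approach to the single point catalytic super-Brownian motion. \emph{Probab. Theory Related Fields} 102:63--82, 1995.

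\bibitem{GHS} P.~Graewe, U.~Horst, and E.~S\'er\'e. Smooth solutions to portfolio liquidation problems under price-sensitive market impact. arXiv:1309.0474.

\bibitem{Krugman} P.~R. Krugman. Target zones and exchange rate dynamics. \emph{Quart. J. Econ.} 106:669--682, 1991.

\bibitem{MS} M.~Marcus and A.~E. Shishkov. Propagation of strong singularities in semilinear parabolic equations with degenerate absorption. \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)} 16:1019--1047, 2016.

\bibitem{NS} E.~Neuman and A.~Schied. Optimal portfolio liquidation in target zone models and catalytic superprocesses. \emph{Finance Stoch.} 20:495--509, 2016. arXiv:1504.06031.

\bibitem{Schied} A.~Schied. A control problem with fuel constraint and Dawson--Watanabe superprocesses. \emph{Ann. Appl. Probab.} 23:2472--2499, 2013.

\bibitem{SV} A.~Shishkov and L.~V\'eron. Singular solutions of some nonlinear parabolic equations with spatially inhomogeneous absorption. arXiv:0708.0756.

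\end{thebibliography}
\end{document}
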